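\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage{amssymb,tikz,thmtools,thm-restate}
\usepackage[round]{natbib}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Corollary,sibling=theorem]{corollary}
\declaretheorem[name=Lemma,sibling=theorem]{lemma}

\def\na{\overline{a}}
\def\nc{\overline{c}}
\def\nd{\overline{d}}
\def\ny{\overline{y}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\title[]{On a Non-Differentially Mismeasured Binary Confounder Without Monotonicity or Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that an unobserved binary variable confounds the effect of a binary treatment, and that we adjust for a non-differential proxy in its place. The adjusted risk difference is known to lie between the crude and the true ones if the confounder acts monotonically on the outcome, or if three exact symmetries hold. We drop both kinds of assumption. First, we determine exactly how far outside that interval the adjusted risk difference can fall. For an outcome in $[0,1]$ and a treatment--confounder odds ratio $\Gamma>1$, the maximum is $(\Gamma^{1/3}-1)^3/(2(\Gamma-1))$, which is below $0.009$ for $\Gamma=2$. Second, we show that Mantel--Haenszel weighted effects never fall outside the corresponding interval. This contains the symmetric result as a special case, and we find all the propensity score weights with the same property. Finally, we give extensions to several independent confounders.
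\end{abstract}

\maketitle

\begin{figure}[t]
\begin{tabular}{c|c}
\begin{tikzpicture}[inner sep=1mm]
\node at (0,0) (A) {$A$};
\node at (2,0) (Y) {$Y$};
\node at (1,1.3) (C) {$C$};
\node at (1,2.5) (D) {$D$};
\path[->] (A) edge (Y) (C) edge (A) (C) edge (Y) (C) edge (D);
\end{tikzpicture}
&
\begin{tikzpicture}[inner sep=1mm]
\node at (0,0) (A) {$A$};
\node at (2.4,0) (Y) {$Y$};
\node at (0,1.3) (C1) {$C_1$};
\node at (1.2,1.3) {$\cdots$};
\node at (2.4,1.3) (Cn) {$C_n$};
\node at (0,2.5) (D1) {$D_1$};
\node at (1.2,2.5) {$\cdots$};
\node at (2.4,2.5) (Dn) {$D_n$};
\path[->] (A) edge (Y) (C1) edge (A) (C1) edge (Y) (Cn) edge (A) (Cn) edge (Y) (C1) edge (D1) (Cn) edge (Dn);
\end{tikzpicture}
\end{tabular}
\caption{Left: One unobserved binary confounder and its proxy. Right: Several independent unobserved binary confounders, each with its own proxy.}\label{fig:graphs}
\end{figure}

\section{Introduction}

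Suppose that a binary variable $C$ confounds the effect of a binary treatment $A$ on an outcome $Y$, and that the data record only a proxy $D$ of $C$. Suppose further that the measurement error is non-differential, i.e.\ $D$ carries no information about $(A,Y)$ once $C$ is known. The left graph of Figure \ref{fig:graphs} depicts the situation. We can ignore $D$, which gives the crude effect, or we can adjust for $D$ as if it were $C$, which gives the observed effect.

\citet{Greenland1980} proposes the rule that the observed effect falls between the crude and the true ones. \citet{OV2012} prove the rule when $E[Y|A,C]$ is monotone in $C$, and show by example that it may fail otherwise. They also prove it for the effect on the treated, where monotonicity is not needed. \citet{Pena2020} shows that monotonicity can be checked from the observed distribution. Further sufficient conditions are given by \citet{OV2013} for ordinal confounders, by \citet{PBSG2021} for discrete ones, and by \citet{SPG2022} for binary ones. \citet{ZL2024} review these works, and prove the rule for general ordered confounders under monotonicity and positive dependence between $C$ and $D$. Linear outcome models with a constant treatment effect are treated by \citet{McCallum1972}, \citet{Wickens1972}, \citet{Pearl2013} and \citet{HS2026}. The work closest to ours is that of \citet{Pena2021}, who proves the rule for every $E[Y|A,C]$ at the price of three exact symmetries in $p(C)$, $p(A|C)$ and $p(D|C)$. That work asks for conditions that can be checked from data, and for an extension to several latent confounders.

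Here we assume neither monotonicity nor symmetry, and we let the proxy be arbitrary. Section \ref{sec:overshoot} determines the largest possible violation of the rule, which to our knowledge has not been done before. The violation is of second order in the association between $A$ and $C$, whereas the confounding bias is of first order. Section \ref{sec:weights} shows that the theorem of \citet{Pena2021} is a special case of a result that needs none of the three symmetries. Section \ref{sec:several} considers several confounders, and Section \ref{sec:discussion} discusses what remains open.

\section{Bounding the Overshoot of the Observed Risk Difference}\label{sec:overshoot}

The left graph of Figure \ref{fig:graphs} corresponds to the model
\begin{equation}\label{eq:model}
p(A,C,D,Y)=p(C)p(D|C)p(A|C)p(Y|A,C).
\end{equation}
We write $a,\na$ and $c,\nc$ for the values of $A$ and $C$, and code $a$ and $c$ as $1$ and the others as $0$. We assume throughout that $p(A,C)$ is strictly positive and $E|Y|<\infty$. The proxy $D$ may be discrete, continuous or multivariate. When it is binary, we call its values $d$ and $\nd$. The true, observed and crude risk differences are
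\begin{align*}
RD_{true}&=E\big[E[Y|a,C]-E[Y|\na,C]\big],\\
RD_{obs}&=E\big[E[Y|a,D]-E[Y|\na,D]\big],\\
RD_{crude}&=E[Y|a]-E[Y|\na].
\end{align*}
The first is the average causal effect of $A$ on $Y$, and only the other two can be computed from $p(A,D,Y)$. Our starting point is the following result.

\begin{theorem}[Pe\~na, 2021, Theorems 2 and 3]\label{the:pena}
In model \eqref{eq:model} with $D$ binary, suppose that $p(c)=0.5$, $p(a|c)=p(\na|\nc)$ and $p(d|c)=p(\nd|\nc)$, with the last two values both at least $0.5$ or both at most $0.5$. Then $RD_{obs}$ belongs to the closed interval with endpoints $RD_{true}$ and $RD_{crude}$.
\end{theorem}

We call the distance from $RD_{obs}$ to this interval the \emph{overshoot}, and denote it by $\varepsilon$. So the theorem says that $\varepsilon=0$ under three equality constraints. In general,
\[
|RD_{obs}-RD_{true}|\le|RD_{crude}-RD_{true}|+\varepsilon
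\]
and, thus, $\varepsilon$ also limits the harm done by adjusting for $D$. Let
\[
\alpha=E[Y|a,c]-E[Y|a,\nc]\quad\text{and}\quad\beta=E[Y|\na,\nc]-E[Y|\na,c].
\]
Monotonicity of $E[Y|A,C]$ in $C$ means that $\alpha\beta\le0$. In that case $\varepsilon=0$; see \citet{OV2012}, or Lemma \ref{lem:bias} below for an arbitrary proxy. It remains to study the case $\alpha\beta>0$. We measure the quality of the proxy by its \emph{reliability}
\[
\kappa=\frac{\var(p(c|D))}{p(c)p(\nc)}\in[0,1],
\]
which is the squared correlation between $C$ and $D$ when $D$ is binary.

The next three theorems settle the non-monotone case, each using less information than the previous one. All proofs are collected in the supplementary material. The first theorem gives the extreme values of the bias among the proxies of a given reliability.

\begin{restatable}{theorem}{ThmRange}\label{the:range}
In model \eqref{eq:model}, let $\alpha\beta>0$. For $x\in\{c,\nc\}$, let $s_x=\kappa\,p(a|x)+(1-\kappa)p(a)$ and
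\[
B_x=(1-\kappa)\cov(A,C)\Big(\frac{\alpha}{s_x}-\frac{\beta}{1-s_x}\Big).
\]
Then $RD_{obs}-RD_{true}$ lies between $B_c$ and $B_{\nc}$. For every such $p(A,C,Y)$ and every $\kappa\in[0,1]$, each of the two values is attained by a binary proxy of reliability $\kappa$.
\end{restatable}

The extreme proxies are those that make only one kind of error, i.e.\ no false positives or no false negatives. The second theorem maximizes over all proxies. To state it, let $g\le G$ be the numbers $p(\na)|\alpha|$ and $p(a)|\beta|$ in increasing order. For $x\in\{c,\nc\}$, let $L_x\le H_x$ be the numbers $p(x|a)$ and $p(x|\na)$ in increasing order. We write $(z)_+^2$ for the square of $\max(z,0)$.

\begin{restatable}{theorem}{ThmOvershoot}\label{the:overshoot}
In model \eqref{eq:model}, fix $p(A,C,Y)$ with $\alpha\beta>0$. The largest overshoot over all proxies equals
\[
\max_{x\in\{c,\nc\}}\Big(\sqrt{gH_x}-\sqrt{GL_x}\Big)_+^2
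\]
and it is attained by a binary proxy.
\end{restatable}

The third theorem uses a single feature of $p(A,C)$. Let $\Gamma\ge1$ be the odds ratio between $A$ and $C$ or its reciprocal, whichever is larger, and let
\[
\eta(\Gamma)=\frac{(\Gamma^{1/3}-1)^3}{\Gamma-1},\qquad\eta(1)=0.
\]

\begin{restatable}{theorem}{ThmOdds}\label{the:odds}
In model \eqref{eq:model}, let $\alpha\beta>0$.
\begin{enumerate}
\item[(i)] For every proxy,
\[
\varepsilon\le\frac{\alpha\beta}{|\alpha+\beta|}\,\eta(\Gamma).
\]
For all values of $\alpha$, $\beta$ and $\Gamma$, equality holds for some distribution with $D$ binary and $RD_{crude}=RD_{true}$.
\item[(ii)] If $\varepsilon>0$, then any two of $RD_{true}$, $RD_{obs}$ and $RD_{crude}$ differ by less than $2\max(|\alpha|,|\beta|)\,\eta(\Gamma)$. The factor $2$ cannot be replaced by a smaller constant.
\end{enumerate}
\end{restatable}

Note that the bound in part (i) tends to zero as $E[Y|A,C]$ approaches monotonicity, i.e.\ as $\alpha$ or $\beta$ tends to zero. If $0\le Y\le1$, then $|\alpha|,|\beta|\le1$, and the largest possible overshoot is exactly $\eta(\Gamma)/2$. This is also the largest amount by which adjusting for a proxy can increase the absolute bias. As $\Gamma\to1$, it is asymptotic to $(\ln\Gamma)^2/54$. Part (ii) adds that the rule can only fail when all three risk differences are close to one another.

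The theorems also give the exact conclusion of Theorem \ref{the:pena} under inequality constraints, rather than equality constraints.

\begin{restatable}{corollary}{CorBetween}\label{cor:between}
The following hold in model \eqref{eq:model}.
\begin{enumerate}
\item[(i)] $RD_{obs}$ lies between $RD_{true}$ and $RD_{crude}$ for every proxy if and only if $\alpha\beta\le0$ or $G/g\ge\max_xH_x/L_x$.
\item[(ii)] Let $0\le Y\le1$ and $\Gamma\le\Gamma_0$. If $|RD_{obs}-RD_{crude}|\ge2\eta(\Gamma_0)$, then $RD_{obs}$ lies between $RD_{true}$ and $RD_{crude}$.
\end{enumerate}
\end{restatable}

In part (ii), the upper bound $\Gamma_0$ is the only input that does not come from the data. For intuition, we borrow the example of \citet{Pena2021}, where $A$, $D$ and $Y$ are diseases and $C$ is a gene variant, and we take $Y$ to be binary. Suppose that we only know that the variant changes the odds of $A$ by a factor of at most two. Then adjusting for $D$ adds less than $0.009$ to the absolute bias, however common the variant is and however it affects $D$ and $Y$. Moreover, if the adjustment moves the risk difference by $0.036$ or more, then it has moved it towards the true value without passing it.

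\subsection{Numerical Values}

Table \ref{tab:values} evaluates the bounds for $0\le Y\le1$. For comparison, it includes the largest possible value of $|RD_{crude}-RD_{true}|$, which is $(\sqrt\Gamma-1)/(\sqrt\Gamma+1)$; see the remark after the proof of Theorem \ref{the:odds}.

\begin{table}[ht]
\caption{Bounds for an outcome in $[0,1]$, rounded to four decimals.}\label{tab:values}
\begin{tabular}{l|ccccc}
$\Gamma$ & 1.5 & 2 & 3 & 5 & 8\\\hline
Largest crude bias & 0.1010 & 0.1716 & 0.2679 & 0.3820 & 0.4776\\
Largest overshoot, $\eta(\Gamma)/2$ & 0.0030 & 0.0088 & 0.0216 & 0.0447 & 0.0714\\
Threshold, $2\eta(\Gamma)$ & 0.0121 & 0.0351 & 0.0865 & 0.1789 & 0.2857
\end{tabular}
\end{table}

The worst case for $\Gamma=8$ can be checked by hand. Let $p(c)=9/14$, $p(a|c)=2/3$, $p(a|\nc)=1/5$, $p(d|c)=7/9$ and $p(d|\nc)=0$. Let $Y=1$ if $A=C$, and $Y=0$ otherwise. Then $RD_{true}=RD_{crude}=2/7$. The strata $d$ and $\nd$ are equally likely and have risk differences $1$ and $-2/7$. Therefore, $RD_{obs}=5/14$ and $\varepsilon=1/14=\eta(8)/2$.

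\section{Weighting the Observed Risk Difference}\label{sec:weights}

By the previous section, the symmetries cannot simply be deleted from Theorem \ref{the:pena}. We now show that their only role is to make the usual way of averaging over strata coincide with another one, for which the rule always holds. For a function $w:(0,1)\to(0,\infty)$, let
\[
RD^w_{obs}=\frac{E\big[w(p(a|D))\,\big(E[Y|a,D]-E[Y|\na,D]\big)\big]}{E\big[w(p(a|D))\big]}
\]
and define $RD^w_{true}$ in the same way with $C$ in place of $D$. The latter is the average causal effect in a population that has been weighted by a function of the propensity score \citep{LMZ2018}. The choice $w=1$ gives $RD_{obs}$ and $RD_{true}$. Let
\[
w_\theta(s)=\frac{s(1-s)}{\theta s+(1-\theta)(1-s)},\qquad0\le\theta\le1.
\]
These weights are known to minimize the asymptotic variance when the conditional variance of the outcome depends only on the treatment \citep{CHIM2006}. The values $\theta=0$ and $\theta=1$ give the effects on the treated and on the untreated. The value $\theta=1/2$ gives weights proportional to $s(1-s)$. They are the overlap weights of \citet{LMZ2018}, the weights implicit in a linear regression of $Y$ on $A$ and stratum indicators \citep{Angrist1998}, and the large-sample weights of the Mantel--Haenszel risk difference \citep{GR1985}. We use the superscript $MH$ for this choice.

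\begin{restatable}{theorem}{ThmWeights}\label{the:weights}
For a function $w:(0,1)\to(0,\infty)$, the following are equivalent.
\begin{enumerate}
\item[(i)] $RD^w_{obs}$ lies between $RD^w_{true}$ and $RD_{crude}$ for every distribution in model \eqref{eq:model}.
\item[(ii)] The same holds for every such distribution with $D$ and $Y$ binary.
\item[(iii)] $w$ is a positive multiple of $w_\theta$ for some $\theta\in[0,1]$.
\end{enumerate}
Moreover, if $\rho$ denotes the correlation between $A$ and $C$, then
\[
RD^{MH}_{obs}-RD^{MH}_{true}=\frac{1-\kappa}{1-\kappa\rho^2}\,\big(RD_{crude}-RD^{MH}_{true}\big).
\]
\end{restatable}

For a binary proxy, the sufficiency of $\theta=0$, and by relabelling that of $\theta=1$, is due to \citet{OV2012}. The factor in the last equation is the one that \citet{Pearl2013} obtains for a linear path diagram, and that underlies Theorem 13 of \citet{Pena2021}. The point here is that it is exact under arbitrary effect modification and for an arbitrary proxy. Note that the factor decreases with $\kappa$, so a more reliable proxy never leaves more bias.

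The target in Theorem \ref{the:weights} is a weighted effect. The next corollary returns to the ordinary average causal effect. Let
\[
\theta_C=\frac{p(\na|c)p(\na|\nc)}{p(a|c)p(a|\nc)+p(\na|c)p(\na|\nc)}
\]
and, when $D$ is binary and non-constant, define $\theta_D$ likewise with $d,\nd$ in place of $c,\nc$.

\begin{restatable}{corollary}{CorAverage}\label{cor:average}
The following hold in model \eqref{eq:model}.
\begin{enumerate}
\item[(i)] If $w=w_{\theta_C}$, then $RD^w_{obs}$ lies between $RD_{true}$ and $RD_{crude}$. In particular, so does $RD^{MH}_{obs}$ if $p(a|c)=p(\na|\nc)$.
\item[(ii)] If $D$ is binary and $\theta_D=\theta_C$, then $RD_{obs}$ lies between $RD_{true}$ and $RD_{crude}$.
\end{enumerate}
\end{restatable}

Under the assumptions of Theorem \ref{the:pena}, $p(A,C,D)$ is unchanged when all three variables are flipped. Hence $p(a|d)=p(\na|\nd)$, $\theta_C=\theta_D=1/2$ and $RD^{MH}_{obs}=RD_{obs}$. So each part of the corollary contains that theorem. Part (i) keeps its target and discards the assumptions on $p(C)$ and $p(D|C)$. In our example, the variant need no longer be carried by half of the population, and $D$ may be any proxy of it. Part (ii) keeps its conclusion as it stands, and replaces three equations by one.

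The same argument works on the ratio scales. Let $Y$ be binary with values $y,\ny$. The large-sample Mantel--Haenszel risk ratio and odds ratio \citep{MH1959,GR1985} are
\[
RR^{MH}_{obs}=\frac{E[p(a,y|D)p(\na|D)]}{E[p(\na,y|D)p(a|D)]},\qquad
OR^{MH}_{obs}=\frac{E[p(a,y|D)p(\na,\ny|D)]}{E[p(\na,y|D)p(a,\ny|D)]}.
\]
Replacing $D$ by $C$ gives their true versions, and replacing it by a constant gives the crude risk ratio and odds ratio.

\begin{restatable}{corollary}{CorRatios}\label{cor:ratios}
In model \eqref{eq:model}, let $Y$ be binary with $p(Y|A,C)$ strictly positive. Then each of $RR^{MH}_{obs}$ and $OR^{MH}_{obs}$ lies between its true and crude versions.
\end{restatable}

\section{Several Confounders}\label{sec:several}

We now turn to the right graph of Figure \ref{fig:graphs}. Let $C=(C_1,\ldots,C_n)$ have binary components, and let $D=(D_1,\ldots,D_n)$. The pairs $(C_i,D_i)$ are mutually independent, and $D$ is independent of $(A,Y)$ given $C$. Apart from the positivity and integrability assumed before, $p(A|C)$ and $p(Y|A,C)$ are arbitrary.

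For $J\subseteq\{1,\ldots,n\}$, let $RD_J$ and $RD^{MH}_J$ be the risk differences that adjust without error for $C_J=(C_i)_{i\in J}$ and ignore the other confounders. The empty set gives the crude value, and the full set gives the true one. The other values need not lie between these two, because the biases due to different confounders may offset each other \citep{SK2016}. Since each $D_i$ may be perfect or useless, the rule cannot hold in its original form. The following theorem shows that, with Mantel--Haenszel weights, this is the only obstacle. Let $\kappa_i$ be the reliability of $D_i$ for $C_i$, and let
\[
\lambda_J=\prod_{i\in J}\kappa_i\prod_{i\notin J}(1-\kappa_i),\qquad V_J=E[\var(A|C_J)].
\]

\begin{restatable}{theorem}{ThmSeveral}\label{the:several}
In the model with $n$ independent binary confounders,
\[
RD^{MH}_{obs}=\frac{\sum_J\lambda_JV_J\,RD^{MH}_J}{\sum_J\lambda_JV_J}.
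\]
If $0\le Y\le1$, then also
\[
\Big|RD_{obs}-\sum_J\lambda_JRD_J\Big|\le\var(p(a|D))\Big(\frac1{p(a)^2}+\frac1{p(\na)^2}\Big)
\]
and this bound cannot be improved by a constant factor.
\end{restatable}

Thus, the smallest and largest values of $RD^{MH}_{obs}$ over all proxies are $\min_JRD^{MH}_J$ and $\max_JRD^{MH}_J$. In particular, $RD^{MH}_{obs}$ lies between $RD^{MH}_{true}$ and $RD_{crude}$ for all proxies if and only if every $RD^{MH}_J$ does. The unweighted $RD_{obs}$ is likewise an average of the $RD_J$, up to an error whose bound can be computed from the data and is of second order in the association between $A$ and $D$.

\section{Discussion}\label{sec:discussion}

Adjusting for a proxy of a binary confounder can increase the bias when the confounder acts in opposite directions among the treated and the untreated. We have found the exact size of this risk, and it is small unless the confounder is strongly associated with the treatment. We have also shown that the risk depends on how the strata are weighted: It disappears for exactly one family of propensity score weights, which includes the Mantel--Haenszel weights and excludes the constant ones.

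Some limitations remain. The weighted effects differ from the average causal effect in general. To conclude that the rule holds for the latter, our results still need some knowledge about the confounder, such as $\Gamma_0$ or $\theta_C$. All the statements concern population quantities, so sampling error must be allowed for when applying Corollary \ref{cor:between}. Lastly, Theorem \ref{the:several} does not cover dependent confounders.

\section*{Supplementary Material: Proofs}

We use the abbreviations
\[
l=p(a|\nc),\quad m=p(a),\quad u=p(a|c),
\]
\[
T=p(a|C),\quad S=p(a|D),\quad Q=p(c|D),
\]
as well as $B_{obs}=RD_{obs}-RD_{true}$ and $B_{crude}=RD_{crude}-RD_{true}$. Since $A$ and $D$ are independent given $C$,
\[
S=E[T|D]=l+(u-l)Q.
\]
So $S$ has mean $m$ and takes values between $l$ and $u$. Note that $C$ itself and a constant are proxies. They have $S=T$ and $S=m$, reliabilities $1$ and $0$, and observed risk differences $RD_{true}$ and $RD_{crude}$, respectively. We count the constant as a binary proxy. Describing a signal by the distribution of its posterior $Q$, and optimizing over that distribution, is a standard device; see \citet{KG2011}.

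\begin{lemma}\label{lem:mix}
For every function $f$ of a binary $C$,
\[
E\big[E[f(C)|D]\,\big|\,C\big]=\kappa f(C)+(1-\kappa)E[f(C)].
\]
In particular, $E[S|C]=\kappa T+(1-\kappa)m$.
\end{lemma}

\begin{proof}
Both sides are linear in $f$ and agree on constants, so it suffices to take $f(C)=C$. Then $E[f(C)|D]=Q$. We have $E[QC]=E[Q^2]=p(c)^2+\kappa p(c)p(\nc)$, and hence $E[Q(1-C)]=(1-\kappa)p(c)p(\nc)$. Dividing by $p(c)$ and $p(\nc)$ gives $E[Q|c]=\kappa+(1-\kappa)p(c)$ and $E[Q|\nc]=(1-\kappa)p(c)$.
\end{proof}

\begin{lemma}\label{lem:bias}
For $0<s<1$, let
\[
\phi(s)=(s-l)\Big(\frac\alpha s-\frac\beta{1-s}\Big)=\alpha+\beta-\frac{\alpha l}{s}-\frac{\beta(1-l)}{1-s}.
\]
Then $B_{obs}=p(\nc)E[\phi(S)|\nc]$ and
\begin{equation}\label{eq:crude}
B_{crude}=p(\nc)\phi(m)=\big(p(\nc|\na)-p(\nc|a)\big)\big(\alpha p(\na)-\beta p(a)\big).
\end{equation}
If $l=u$ then $B_{obs}=B_{crude}=0$, and if $\alpha\beta\le0$ then $\varepsilon=0$.
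\end{lemma}

\begin{proof}
By Bayes' rule, $p(c|a,D)=uQ/S$ and $p(c|\na,D)=(1-u)Q/(1-S)$. Let $\tau=E[Y|a,\nc]-E[Y|\na,\nc]$. Since $Y$ and $D$ are independent given $(A,C)$,
\begin{equation}\label{eq:stratum}
E[Y|a,D]-E[Y|\na,D]=\tau+\alpha\frac{uQ}{S}+\beta\frac{(1-u)Q}{1-S}.
\end{equation}
Taking expectations and subtracting $RD_{true}=\tau+(\alpha+\beta)E[Q]$ gives
\begin{equation}\label{eq:bias}
B_{obs}=E\Big[Q(u-S)\Big(\frac\alpha S-\frac\beta{1-S}\Big)\Big].
\end{equation}
Now, $Q(u-S)=(u-l)Q(1-Q)=(1-Q)(S-l)$. Therefore, $B_{obs}=E[(1-Q)\phi(S)]=E[(1-C)\phi(S)]$, which is the first claim. For the constant proxy, it reads $B_{crude}=p(\nc)\phi(m)$. This gives Equation \ref{eq:crude}, because
\begin{equation}\label{eq:cov}
p(\nc)(m-l)=\cov(A,C)=m(1-m)\big(p(\nc|\na)-p(\nc|a)\big).
\end{equation}

If $l=u$, then $S=u$ and Equation \ref{eq:bias} vanishes for every proxy. Finally, let $l\ne u$ and $\alpha\beta\le0$. After exchanging $c$ with $\nc$ and $Y$ with $-Y$ as needed, $l<u$ and $\alpha\ge0\ge\beta$. Equation \ref{eq:bias} says that $B_{obs}=E[b(S)]$ with
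\[
b(s)=\frac{\alpha}{u-l}\,\frac{(s-l)(u-s)}{s}+\frac{|\beta|}{u-l}\,\frac{(s-l)(u-s)}{1-s}.
\]
The function $(s-l)(u-s)/s=l+u-s-lu/s$ is non-negative and concave on $[l,u]$. So is $(s-l)(u-s)/(1-s)$, which has the same form in the variable $1-s$. By Jensen's inequality, $0\le B_{obs}\le b(m)=B_{crude}$.
\end{proof}

Two reductions are common to the next three proofs. First, all the claims about a distribution with $l=u$ are immediate from Lemma \ref{lem:bias}. Moreover, the statements are invariant under exchanging $c$ with $\nc$, and under replacing $Y$ by $-Y$. So we may assume that
\begin{equation}\label{eq:wlog}
l<u,\qquad\alpha>0,\qquad\beta>0.
\end{equation}
Then $\phi$ is strictly concave on $(0,1)$. Second, consider exchanging $a$ with $\na$ and $c$ with $\nc$ at the same time. We call this the \emph{reflection}. It preserves Equation \ref{eq:wlog}, exchanges $\alpha$ and $\beta$, and changes the sign of the three risk differences. It leaves $\kappa$, $\cov(A,C)$, $g$, $G$ and $\Gamma$ unchanged.

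\ThmRange*

\begin{proof}[Proof of Theorem \ref{the:range}]
Lemma \ref{lem:mix} gives $E[S|\nc]=s_{\nc}$. By Lemma \ref{lem:bias} and Jensen's inequality,
\begin{equation}\label{eq:jensen}
B_{obs}=p(\nc)E[\phi(S)|\nc]\le p(\nc)\phi(s_{\nc})=B_{\nc},
\end{equation}
where the last step uses $s_{\nc}-l=(1-\kappa)(m-l)$ and Equation \ref{eq:cov}.

Take the binary proxy with $p(d|\nc)=0$ and $p(d|c)=z$. Then $S$ is constant given $C=\nc$, so equality holds in Equation \ref{eq:jensen}. For this proxy, $E[Q|\nc]=p(c)(1-z)/(1-zp(c))$. By Lemma \ref{lem:mix}, its reliability is $zp(\nc)/(1-zp(c))$, which runs through $[0,1]$ as $z$ does. So $B_{\nc}$ is attained for every $\kappa$.

The reflection turns $s_{\nc}$ into $1-s_c$, and hence $B_{\nc}$ into $-B_c$. It follows that $B_{obs}\ge B_c$, and that this value is attained too.
\end{proof}

\ThmOvershoot*

\begin{proof}[Proof of Theorem \ref{the:overshoot}]
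We first find the largest amount by which $B_{obs}$ can exceed $\max(0,B_{crude})$. Let
\[
X=\sqrt{\alpha p(\na)},\quad Z=\sqrt{\beta p(a)},\quad P=\sqrt{p(\nc|\na)},\quad R=\sqrt{p(\nc|a)}.
\]
Then $\{X^2,Z^2\}=\{g,G\}$, and $P^2=H_{\nc}>L_{\nc}=R^2$ because $l<u$. Note also that $p(\nc)l=mR^2$ and $p(\nc)(1-l)=(1-m)P^2$.

As $\kappa$ runs through $[0,1]$, $s_{\nc}$ runs through $[l,m]$. So, by the previous proof, the largest value of $B_{obs}$ is the maximum of $p(\nc)\phi$ on $[l,m]$, and a binary proxy attains it. The values at the endpoints are $p(\nc)\phi(l)=0$ and $p(\nc)\phi(m)=B_{crude}$. By strict concavity, the maximum exceeds both of them if and only if $\phi'(l)>0>\phi'(m)$. Since
\[
\phi'(s)=\frac{\alpha l}{s^2}-\frac{\beta(1-l)}{(1-s)^2},
\]
these two inequalities are $\alpha(1-l)>\beta l$ and $\beta(1-l)m^2>\alpha l(1-m)^2$. Multiplying by $p(\nc)$ shows that they are equivalent to
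\begin{equation}\label{eq:interior}
XP-ZR>0\quad\text{and}\quad ZP-XR>0.
\end{equation}

Suppose that Equation \ref{eq:interior} holds. Then the maximum of $\phi$ on $[l,m]$ is its maximum on $(0,1)$. By the Cauchy--Schwarz inequality, the minimum of $\alpha l/s+\beta(1-l)/(1-s)$ on $(0,1)$ is $(\sqrt{\alpha l}+\sqrt{\beta(1-l)})^2$. Therefore,
\begin{equation}\label{eq:max1}
\max_DB_{obs}=p(\nc)\big(\sqrt{\alpha(1-l)}-\sqrt{\beta l}\big)^2=(XP-ZR)^2.
\end{equation}
Equation \ref{eq:crude} says that $B_{crude}=(P^2-R^2)(X^2-Z^2)$. Subtracting it and expanding gives
\begin{equation}\label{eq:max2}
\max_DB_{obs}-B_{crude}=(ZP-XR)^2.
\end{equation}
The largest excess over $\max(0,B_{crude})$ is the smaller of these two squares.

The smaller of $XP-ZR$ and $ZP-XR$ is $\sqrt g\,P-\sqrt G\,R$. Hence, whether or not Equation \ref{eq:interior} holds, the largest overshoot above the interval is $(\sqrt{gH_{\nc}}-\sqrt{GL_{\nc}})_+^2$. By reflection, the largest overshoot below the interval is the same expression with $c$ in place of $\nc$.
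\end{proof}

\ThmOdds*

\begin{proof}[Proof of Theorem \ref{the:odds}]
Under Equation \ref{eq:wlog}, we have $\Gamma>1$. Fix $x\in\{c,\nc\}$ and let $t=\sqrt{H_x/L_x}>1$. Solving $H_x(1-L_x)=\Gamma L_x(1-H_x)$ for $L_x$ gives
\begin{equation}\label{eq:L}
L_x=\frac{\Gamma-t^2}{t^2(\Gamma-1)}
\quad\text{and so}\quad
\big(\sqrt{H_x}-\sqrt{L_x}\big)^2=\frac{(1-1/t)^2(\Gamma-t^2)}{\Gamma-1}.
\end{equation}
The derivative of the last numerator with respect to $t$ is $2(1-1/t)(\Gamma-t^3)/t^2$. So the numerator is largest at $t=k:=\Gamma^{1/3}$, where it equals $(k-1)^3$. Therefore,
\begin{equation}\label{eq:eta}
\big(\sqrt{H_x}-\sqrt{L_x}\big)^2\le\eta(\Gamma).
\end{equation}
Equality holds for $x=\nc$ when
\begin{equation}\label{eq:extremal}
p(\nc|a)=\frac{1}{k^2+k+1}\quad\text{and}\quad p(\nc|\na)=\frac{k^2}{k^2+k+1},
\end{equation}
and these two probabilities have odds ratio $k^3=\Gamma$.

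For part (i), note that $g/\alpha+g/\beta\le p(\na)+p(a)=1$, i.e.\ $g\le\alpha\beta/(\alpha+\beta)$. Then Theorem \ref{the:overshoot}, the inequality $G\ge g$ and Equation \ref{eq:eta} give
\[
\varepsilon\le g\max_x\big(\sqrt{H_x}-\sqrt{L_x}\big)^2\le\frac{\alpha\beta}{\alpha+\beta}\,\eta(\Gamma).
\]
To attain the bound, define $p(A,C)$ by $p(a)=\alpha/(\alpha+\beta)$ and Equation \ref{eq:extremal}. Then $g=G=\alpha\beta/(\alpha+\beta)$, and $B_{crude}=0$ by Equation \ref{eq:crude}. Theorem \ref{the:overshoot} provides the required binary proxy.

For part (ii), let $M=\max(\alpha,\beta)$, so that $g+G\le M$. By reflection, we may assume that $RD_{obs}$ lies above the interval. Then Equation \ref{eq:interior} holds, i.e.\ $gP^2>GR^2$. By Equations \ref{eq:max1} and \ref{eq:max2}, any two of the three risk differences differ by at most the larger of the two squares there, which is $(\sqrt G\,P-\sqrt g\,R)^2$. The inequality $gP^2>GR^2$ is equivalent to each of
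\[
G<\frac{(g+G)P^2}{P^2+R^2}\quad\text{and}\quad g>\frac{(g+G)R^2}{P^2+R^2}.
\]
Since $(P+R)^2\le2(P^2+R^2)$, it follows that
\[
0<\sqrt G\,P-\sqrt g\,R<\sqrt{g+G}\,\frac{P^2-R^2}{\sqrt{P^2+R^2}}\le\sqrt{2M}\,(P-R).
\]
Squaring and using Equation \ref{eq:eta} gives the bound.

To see that the factor $2$ is best possible, let $\alpha=\beta=M$, define $p(C|A)$ by Equation \ref{eq:extremal}, and let $p(\na)>1/2$ increase to $k^2/(k^2+1)$. Along the way $G/g<k^2=P^2/R^2$, so some proxy has $\varepsilon>0$ by Theorem \ref{the:overshoot}. Meanwhile, by Equation \ref{eq:crude},
\[
B_{crude}\to M\frac{(P^2-R^2)^2}{P^2+R^2}=\frac{(k+1)^2}{k^2+1}\,M\eta(\Gamma),
\]
and $(k+1)^2/(k^2+1)\to2$ as $\Gamma\to1$.
\end{proof}

\emph{Remark.} If $0\le Y\le1$, then Equation \ref{eq:crude} gives $|B_{crude}|\le H_{\nc}-L_{\nc}$, with equality for $Y=C$. By Equation \ref{eq:L}, $H_{\nc}-L_{\nc}=(\Gamma+1-t^2-\Gamma/t^2)/(\Gamma-1)$. This is largest at $t^2=\sqrt\Gamma$, which gives the largest crude bias in Table \ref{tab:values}.

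\CorBetween*

\begin{proof}[Proof of Corollary \ref{cor:between}]
If $\alpha\beta\le0$, then $\varepsilon=0$ by Lemma \ref{lem:bias}. Otherwise, part (i) is the condition for the expression in Theorem \ref{the:overshoot} to vanish. Part (ii) follows from Theorem \ref{the:odds}(ii), because $|\alpha|,|\beta|\le1$ and $\eta(\Gamma)=1-3/(\Gamma^{1/3}+1+\Gamma^{-1/3})$ is increasing for $\Gamma\ge1$.
\end{proof}

\ThmWeights*

\begin{proof}[Proof of Theorem \ref{the:weights}]
We begin with $\theta=1/2$. We have
\[
S(1-S)\big(E[Y|a,D]-E[Y|\na,D]\big)=E[(A-S)Y|D]
\]
and $S(1-S)=E[(A-S)A|D]$. Therefore,
\begin{equation}\label{eq:ratio}
RD^{MH}_{obs}=\frac{E[(A-S)Y]}{E[(A-S)A]}.
\end{equation}
The same formula gives $RD^{MH}_{true}$ with $T$ in place of $S$, and $RD_{crude}$ with $m$ in place of $S$. The denominators in these two cases are $(1-\rho^2)\var(A)>0$ and $\var(A)$, because $T$ is affine in $C$.

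Let $F$ be $A$ or $Y$. Since $D$ and $F$ are independent given $C$, we have $E[SF]=E[E[S|C]F]$. So, by Lemma \ref{lem:mix},
\[
E[(A-S)F]=\kappa E[(A-T)F]+(1-\kappa)E[(A-m)F].
\]
Substituting this into Equation \ref{eq:ratio} gives
\[
RD^{MH}_{obs}=\frac{\kappa(1-\rho^2)RD^{MH}_{true}+(1-\kappa)RD_{crude}}{\kappa(1-\rho^2)+(1-\kappa)}.
\]
This is a convex combination, and it rearranges to the equation in the theorem.

Next, we show that (iii) implies (i). Let $0<\theta<1$ and $\ell(s)=\theta s+(1-\theta)(1-s)$. Let $p'$ be the distribution that has density $\ell(A)/\ell(m)$ with respect to $p$. All conditional distributions given $A$ are the same under $p$ and $p'$. Hence $E[Y|A]$, $E[Y|A,C]$ and $E[Y|A,D]$ are unchanged, and $p'(D|A,C,Y)=p(D|C)$. So $p'$ belongs to model \eqref{eq:model}. The distribution of $D$ under $p'$ has density $\ell(S)/\ell(m)$ with respect to that under $p$, and $S':=p'(a|D)=\theta S/\ell(S)$. Thus,
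\[
\frac{\ell(S)}{\ell(m)}\,S'(1-S')=\frac{\theta(1-\theta)}{\ell(m)}\,w_\theta(S).
\]
This means that $RD^{MH}_{obs}$ under $p'$ equals $RD^{w_\theta}_{obs}$ under $p$. The same holds for the true versions, and $RD_{crude}$ is unchanged. So the claim for $w_\theta$ follows from the case $\theta=1/2$ applied to $p'$. The cases $\theta=0$ and $\theta=1$ follow by taking limits, because $S$ and $T$ stay in a compact subset of $(0,1)$.

Clearly, (i) implies (ii). It remains to show that (ii) implies (iii). Fix $0<l<m<u<1$, which determines $p(A,C)$. Substituting $Q=(S-l)/(u-l)$ into Equation \ref{eq:stratum} gives
\[
E[Y|a,D]-E[Y|\na,D]=\tau'+\xi\cdot\Big(\frac1S,\frac1{1-S}\Big),
\]
where $\xi=\big({-\alpha lu},\ \beta(1-l)(1-u)\big)/(u-l)$, and $\tau'$ does not depend on the proxy. Hence $RD^w_{obs}=\tau'+\xi\cdot z_S$ with
\[
z_S=\frac{1}{E[w(S)]}\,E\Big[w(S)\Big(\frac1S,\frac1{1-S}\Big)\Big]\in\mathbb R^2.
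\]
In the same notation, $RD^w_{true}=\tau'+\xi\cdot z_T$ and $RD_{crude}=\tau'+\xi\cdot z_m$. For binary $Y$, the pair $(\alpha,\beta)$ ranges over $[-1,1]^2$, so $\xi$ can point in any direction. If $z_S$ were outside the segment joining $z_T$ and $z_m$, then some $\xi$ would separate it strictly from the segment, contradicting (ii). Therefore, for every binary proxy, $E[\Phi(S)]$ lies in the linear span of $E[\Phi(T)]$ and $\Phi(m)$, where
\[
\Phi(s)=w(s)\Big(1,\frac1s,\frac1{1-s}\Big)=h(s)\big(s(1-s),\,1-s,\,s\big),\quad h(s)=\frac{w(s)}{s(1-s)}.
\]

Choose a non-zero $v\in\mathbb R^3$ orthogonal to this span, and let $f=v\cdot\Phi$. Then $f=hq$ for a non-zero polynomial $q$ of degree at most two. Moreover, $f(m)=0$, and $E[f(S)]=0$ for every binary proxy. Let $l\le s_0<m<s_1\le u$, and set
\[
p(d)=\frac{m-s_0}{s_1-s_0},\qquad p(c|d)=\frac{s_1-l}{u-l},\qquad p(c|\nd)=\frac{s_0-l}{u-l}.
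\]
This has the correct marginal $p(c)=(m-l)/(u-l)$, so it defines a binary proxy, for which $S\in\{s_0,s_1\}$. The equation $E[f(S)]=0$ now reads $f(s_0)/(s_0-m)=f(s_1)/(s_1-m)$. As $s_0$ and $s_1$ vary independently, $f(s)=\mu(s-m)$ on $[l,u]$ for a constant $\mu$. We have $\mu\ne0$ because $h>0$ and $q\ne0$. Since $q(m)=0$,
\[
\frac1{h(s)}=\frac{q(s)}{\mu(s-m)}
\]
is an affine function on $[l,u]\setminus\{m\}$. Any three points of $(0,1)$ lie in a set of this form, so $1/h$ is affine on $(0,1)$. Being positive there, it is a positive multiple of $\theta s+(1-\theta)(1-s)$ for some $\theta\in[0,1]$. This is (iii).
\end{proof}

\CorAverage*

\begin{proof}[Proof of Corollary \ref{cor:average}]
We have $1/w_\theta(s)=\theta/(1-s)+(1-\theta)/s$, and so
\[
\frac1{w_\theta(u)}-\frac1{w_\theta(l)}=(u-l)\Big(\frac{\theta}{(1-l)(1-u)}-\frac{1-\theta}{lu}\Big).
\]
This vanishes at $\theta=\theta_C$. So for $w=w_{\theta_C}$ the weight $w(T)$ is constant, and $RD^w_{true}=RD_{true}$. Part (i) now follows from Theorem \ref{the:weights}, noting that $u=1-l$ gives $\theta_C=1/2$. For binary $D$, the same computation shows that $w_{\theta_D}(S)$ is constant. So $RD^w_{obs}=RD_{obs}$ when $\theta_D=\theta_C$, which gives part (ii).
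\end{proof}

\CorRatios*

\begin{proof}[Proof of Corollary \ref{cor:ratios}]
Let $U$ and $W$ be events determined by $(A,Y)$. They are independent of $D$ given $C$, so $p(U|D)=E[p(U|C)|D]$. Then, by Lemma \ref{lem:mix},
\begin{align*}
E[p(U|D)p(W|D)]&=E[p(U|D)1_W]=E\big[E[p(U|D)|C]\,p(W|C)\big]\\
&=\kappa E[p(U|C)p(W|C)]+(1-\kappa)p(U)p(W).
\end{align*}
So each observed ratio has the form $(\kappa n_1+(1-\kappa)n_0)/(\kappa e_1+(1-\kappa)e_0)$, where $n_1/e_1$ and $n_0/e_0$ are its true and crude versions and $e_0,e_1>0$. This is a convex combination of $n_1/e_1$ and $n_0/e_0$.
\end{proof}

\ThmSeveral*

\begin{proof}[Proof of Theorem \ref{the:several}]
We first extend Lemma \ref{lem:mix} by the product expansion that is familiar from noise operators \citep{ODonnell2014}. Let $f(C)=\prod_if_i(C_i)$. Since the pairs $(C_i,D_i)$ are independent, $E[f(C)|D]=\prod_iE[f_i(C_i)|D_i]$ and
\begin{align*}
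E\big[E[f(C)|D]\,\big|\,C\big]&=\prod_i\big(\kappa_if_i(C_i)+(1-\kappa_i)E[f_i(C_i)]\big)\\
&=\sum_J\lambda_JE[f(C)|C_J].
\end{align*}
Such products span all the functions of $C$, so the first and last expressions agree for every $f$. Let $T_J=p(a|C_J)$. Taking $f(C)=p(a|C)$ gives $E[S|C]=\sum_J\lambda_JT_J$. Since $D$ is independent of $(A,Y)$ given $C$,
\begin{equation}\label{eq:several}
E[SF]=\sum_J\lambda_JE[T_JF]
\end{equation}
for every integrable function $F$ of $(A,Y)$. Note also that $\sum_J\lambda_J=1$.

The derivation of Equation \ref{eq:ratio} applies to any conditioning variable. In particular, $E[(A-T_J)A]=V_J$ and $E[(A-T_J)Y]=V_JRD^{MH}_J$. The first claim now follows from Equation \ref{eq:ratio}, and Equation \ref{eq:several} with $F=Y$ and $F=A$.

For the second claim, note that
\[
RD_{obs}=E\Big[\frac{AY}{S}\Big]-E\Big[\frac{(1-A)Y}{1-S}\Big]
\]
and likewise for $RD_J$ with $T_J$ in place of $S$. Write
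\[
\frac1s=\frac2m-\frac{s}{m^2}+r(s),\qquad r(s)=\frac{(s-m)^2}{m^2s}\ge0.
\]
By Equation \ref{eq:several} with $F=AY$, the affine part cancels and leaves
\begin{equation}\label{eq:remainder}
E\Big[\frac{AY}{S}\Big]-\sum_J\lambda_JE\Big[\frac{AY}{T_J}\Big]=E[AYr(S)]-\sum_J\lambda_JE[AYr(T_J)].
\end{equation}
Since $0\le Y\le1$, the first term on the right lies between $0$ and $E[Ar(S)]=E[Sr(S)]=\var(S)/m^2$. Similarly, the sum lies between $0$ and $\sum_J\lambda_J\var(T_J)/m^2$. The two upper limits are equal, because Equation \ref{eq:several} with $F=A$ says that $E[S^2]=\sum_J\lambda_JE[T_J^2]$. So the difference in Equation \ref{eq:remainder} is at most $\var(S)/m^2$ in absolute value. Exchanging $a$ and $\na$ gives the bound $\var(S)/(1-m)^2$ for the untreated. Adding the two bounds proves the inequality.

Finally, let $n=1$, $m=1/2$, $l<u$ and $\alpha=\beta=1$. Then $\sum_J\lambda_JRD_J=RD_{true}$ by Equation \ref{eq:crude}, and the bound equals $8\var(S)$, where $\var(S)=\kappa\var(T)=\kappa(u-l)\cov(A,C)$. Take the proxy that attains $B_{\nc}$ in Theorem \ref{the:range}. Since $1-2s_{\nc}=2\kappa p(c)(u-l)$ and $s_{\nc}(1-s_{\nc})\le1/4$,
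\[
B_{obs}=(1-\kappa)\cov(A,C)\,\frac{1-2s_{\nc}}{s_{\nc}(1-s_{\nc})}\ge8(1-\kappa)p(c)\var(S).
\]
Letting $\kappa\downarrow0$, and $u\downarrow1/2$ with $l$ fixed so that $p(c)\to1$, shows that the ratio of $B_{obs}$ to the bound comes arbitrarily close to $1$.
\end{proof}

\end{document}
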